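\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\venv}{\mathbf{v}^{env}}
\newcommand{\Knorm}[1]{\|#1\|_{K^{-1}}}

\begin{document}

\title{Voltage Control under Network Reconfiguration:\\ The Exact Stability Constraint for Local Deadband Policies on Linearized Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability constrained reinforcement learning gives every inverter its own monotone response curve and certifies the closed loop on a fixed network. Distribution networks, however, are reconfigured while the controllers run. We determine which local deadband policies then remain stable. We use the linearized power flow model and consider finite families of configurations in which a common reactive power setting gives a flat voltage profile. A set of curves is stabilizing for all such families, for every number of buses, assignment of curves to buses and switching schedule, if and only if its curves are positive multiples of one monotone curve. Slow switching does not remove the need for sharing: any two curves that are not proportional sustain arbitrarily large violations forever on a suitable cycle of radial networks, however long the controllers are given to settle. A shared monotone curve, in contrast, has a Lyapunov function that does not depend on the network. Under slope bounds, this function bounds the cumulative worst-bus violation for arbitrary loads and topology changes, and we find the worst-case order of the mismatch between curves that can be tolerated. A three-bus feeder with two transfer switches exhibits the instability in closed form.
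\end{abstract}

\section{Introduction}

Inverters can correct a voltage violation quickly and from local measurements alone. Reinforcement learning (RL) is an attractive way to tune them, because it does not need a model of the feeder. Shi, Qu, Low, Anandkumar and Wierman \cite{shi} showed how to combine such learning with a stability proof. If each bus changes its reactive power at a rate given by a monotone function of its own voltage, with a deadband on the acceptable range, then the voltages converge to that range. Monotonicity constraints of this kind now underlie a line of work on learned voltage controllers \cite{feng,cui,yuan}.

A main reason to avoid a model is that the network keeps changing. Feeders are reconfigured for load balancing and maintenance, in some systems as often as hourly \cite{yeh}. Yet the guarantee of \cite{shi} treats each network separately, and its Lyapunov function contains the reactance matrix. It shows that the controllers recover from one change, but it does not cover a continuing sequence of changes. An inverter carries its reactive power from one configuration into the next, so the action that repairs one violation may prepare another.

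This leads to the question studied here: \emph{Which local policies remain stable when the network keeps changing?}

\textbf{Contributions.} We answer this question for the linearized model and for memoryless policies that read the local voltage and vanish on a deadband. As is usual for switched systems, stability is defined for configurations with a common operating point. Here this is a reactive power setting that makes the voltage profile flat. The assumption cannot be weakened to a common safe setting for any curve (Corollary~\ref{cor:compat}).

Our main result is a necessary and sufficient condition (Theorem~\ref{thm:main}). A set of response curves, each of which may be installed at any number of buses, is stabilizing under all such reconfigurations exactly when it consists of positive multiples of one monotone curve. Thus monotonicity, which a fixed network does not require, becomes necessary, and it is no longer sufficient.

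The need for sharing is not an artifact of fast switching. Any two curves that are not proportional produce recurring violations of any prescribed size on some cycle of radial networks, for all sufficiently long dwell times (Theorem~\ref{thm:slow}). If the reactance matrices have condition number at most $\kappa$ and the reference curve obeys fixed slope bounds, a relative mismatch of order $\kappa^{-1/2}$ is harmless, and this order is sharp (Theorem~\ref{thm:tol}).

The characterization prescribes an architecture with one shared monotone network and one gain per bus. Under slope bounds, we bound its cumulative worst-bus violation in terms of any reference trajectory (Theorem~\ref{thm:perf}). This bound needs no common operating point. It allows meshed networks, buses without inverters, varying loads, and updates of the shared curve during operation.

\textbf{Related Work.} The results draw on two bodies of literature.

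\textit{Voltage Control with Unknown or Changing Networks.} The closest work is \cite{shi}. Sampled controllers are treated in \cite{feng,cui}, communicating controllers in \cite{yuan}, and online updates of linear gains in \cite{dong}. Their stability theorems concern a fixed network. Yeh et al.\ \cite{yeh} prove a finite mistake bound for a centralized controller under adversarial load changes, with an unknown but fixed reactance matrix. Feng, Shi and Deka \cite{deka} adapt a learned policy after a topology change. Colot et al.\ \cite{colot} recompute gains for planned changes and leave robustness to unplanned changes open. We know of no earlier characterization of the nonlinear local policies that are stable under continuing reconfiguration.

\textit{Switched Systems and Repeated Nonlinearities.} Common Lyapunov functions and dwell-time conditions are standard tools for switched systems \cite{liberzon}. The inequality behind our sufficiency proof is also classical: a Laplacian matrix preserves the positivity of a repeated monotone nonlinearity \cite{willems,damato,kulkarni}. For linear policies our Lyapunov function is the usual distance potential of gradient descent, and the form of Theorem~\ref{thm:perf} follows the dynamic regret bounds of \cite{zinkevich}. The main new step is the converse, which builds destabilizing reconfigurations from an arbitrary departure from a shared monotone curve.

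\section{Preliminaries}

This section states the network model, defines stability under reconfiguration, and recalls the guarantee for a fixed network.

\subsection{Linearized Model for Distribution Networks}

Let $\mathcal N=\{1,\dots,n\}$ be the buses and let $0$ be the substation. A \emph{network} is a connected graph on $\mathcal N\cup\{0\}$ with line set $\mathcal E$ and reactances $x_{ij}>0$. It is \emph{radial} if it is a tree. We measure voltages relative to the substation and absorb the factor $2$ of the Simplified DistFlow model \cite{baran} into the line parameters. The model reads
\begin{equation}\label{eq:model}
\bv=X\bq+\venv,
\end{equation}
where $\bq$ is the controlled reactive power and $\venv$ is the effect of all other injections. In a radial network, $X\bq$ rises along each line by the line's reactance times the total of $\bq$ downstream. Equivalently, $X=L^{-1}$, where $L$ is the positive definite matrix given by
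\begin{equation}\label{eq:L}
\mathbf a^\top L\mathbf b=\sum_{(i,j)\in\mathcal E}\frac{(a_i-a_j)(b_i-b_j)}{x_{ij}},\quad a_0=b_0=0 .
\end{equation}
For meshed networks we use \eqref{eq:model} with $X=L^{-1}$, as in \cite{zhu}.

\subsection{Problem Formulation under Reconfiguration}

As in \cite{shi}, each bus sets the rate of change of its reactive power from its own voltage:
\begin{equation}\label{eq:policy}
\dot q_i=u_i=-f_i(v_i).
\end{equation}

\begin{definition}[Response curve]
A \emph{curve} is a locally Lipschitz function $f:\mathbb R\to\mathbb R$ that vanishes on a \emph{deadband} $[\underline v,\bar v]$ with $\underline v<0<\bar v$, is negative below it, and is positive above it. It is \emph{monotone} if it is nondecreasing. It has \emph{slopes in $[\mu,\beta]$}, where $0<\mu\le\beta$, if its difference quotients on $(-\infty,\underline v]$ and on $[\bar v,\infty)$ lie in $[\mu,\beta]$. Two curves are \emph{proportional} if one is a positive multiple of the other.
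\end{definition}

A \emph{policy} is a list of curves $(f_1,\dots,f_n)$. Its safe set $S_v$ is the product of their deadbands. The linear baseline of \cite{shi} uses the curve
\[
d(s)=\max(s-\bar v,0)+\min(s-\underline v,0),
\]
whose absolute value is the size of the violation.

A \emph{mode} is a network together with a vector $\venv$. Given a finite family of modes on the same buses, a \emph{schedule} selects the active mode as a right-continuous, piecewise constant function of time. We require only that its \emph{dwell times}, the gaps between switches, have some positive lower bound. At a switch $\bq$ is continuous, while $\bv$ jumps according to \eqref{eq:model}.

A family is \emph{compatible} if one vector $\bq^\star$ satisfies $X\bq^\star+\venv=0$ in all its modes. For example, suppose that all lines have the same resistance-to-reactance ratio $\rho$, and that the uncontrolled injections $\mathbf p,\mathbf q^e$ are constant. Then $\venv=X(\rho\mathbf p+\mathbf q^e)$, so every family of topologies is compatible. The controllers do not know $\bq^\star$.

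\begin{definition}[Stability under reconfiguration]\label{def:stab}
A policy is \emph{stable} on a finite family of modes if $\dist(\bv(t),S_v)\to0$ for every schedule and every $\bq(0)$. A nonempty set $\mathcal F$ of curves is \emph{stabilizing under reconfiguration} if, for every $n$, every policy with $f_1,\dots,f_n\in\mathcal F$ is stable on every compatible finite family of radial modes.
\end{definition}

The second notion is what a model-free constraint on the policy class has to deliver. The learner may place any admissible curve at any bus, and it knows neither the networks nor the schedule.

\subsection{Existing Work: Monotone Policies on a Fixed Network}

Theorem~1 of \cite{shi} proves stability on a single radial mode when each $f_i$ is continuously differentiable, unbounded, and strictly increasing outside its deadband. Its Lyapunov function is $\frac12\mathbf u^\top X\mathbf u$.

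On a single mode, the signs of the curves already suffice, by the classical argument for Persidskii systems \cite{kb}. Indeed, $\frac{d}{dt}\frac12\bv^\top L\bv=-\sum_iv_if_i(v_i)\le0$, so solutions are bounded and exist for all time. Also, $\sum_i\int_0^{v_i}f_i$ has derivative $-\mathbf u^\top X\mathbf u$, so LaSalle's principle gives convergence to $S_v$. All three of these functions can jump upward at a switch.

\section{Main Results}

We first state the characterization. We then examine slow switching and small mismatches between curves, and finally turn to policy design. The proofs are in the appendices.

\subsection{Key Idea: Share One Monotone Curve}

\begin{theorem}\label{thm:main}
A nonempty set $\mathcal F$ of curves is stabilizing under reconfiguration, in the sense of Definition~\ref{def:stab}, if and only if there is a monotone curve $\phi$ such that
\[
\mathcal F\subseteq\{k\phi:\ k>0\}.
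\]
In that case, its policies are also stable on every compatible finite family of meshed modes.
\end{theorem}

The idea for sufficiency is to measure progress in reactive power, which does not jump. Let $f_i=k_i\phi$ and $K=\mathrm{diag}(k_i)$, and define
\begin{equation}\label{eq:V}
V(\bq)=\tfrac12\Knorm{\bq-\bq^\star}^2=\tfrac12\sum_i\frac{(q_i-q_i^\star)^2}{k_i}.
\end{equation}
In each mode of a compatible family, $\bq-\bq^\star=L\bv$. Hence $\dot V=-D(\bv)$, where
\begin{equation}\label{eq:D}
D(\bv)=\sum_{(i,j)\in\mathcal E}\frac{(v_i-v_j)\big(\phi(v_i)-\phi(v_j)\big)}{x_{ij}} .
\end{equation}
Every line contributes a nonnegative term, whatever the topology. This uses both that $\phi$ is monotone and that the same $\phi$ appears at the two ends of the line. Theorem~\ref{thm:main} says that stability itself requires both properties, so no other Lyapunov function can certify a larger set of curves.

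\subsection{Slow Switching Does Not Remove the Need for Sharing}

Switching among finitely many stable linear systems is stable once the dwell time is long enough \cite{liberzon}. Since inverters are much faster than reconfiguration, one might expect the same here. The next theorem shows otherwise.

\begin{theorem}\label{thm:slow}
Let $f$ and $\tilde f$ be curves that are not proportional. There is an integer $m$ such that the policy with $m$ copies of each curve has the following property. For every $M>0$ there are a finite cyclic sequence of radial networks with $\venv=0$, a time $\tau_0$, and a nonempty open set $U$ such that, if $\bq(0)\in U$ and the networks are visited cyclically with any dwell times of at least $\tau_0$, then
\[
\dist(\bv(t),S_v)\ge M
\]
at some time in every cycle.
\end{theorem}

The theorem applies in particular to curves that satisfy all hypotheses of \cite[Theorem~1]{shi}. Since $\venv=0$, the violations are sustained entirely by the controllers.

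The mechanism is a ratchet. Nearby inverters can hold large opposite injections with almost no effect on voltage, and the deadband lets them do so indefinitely. If the curves are not proportional, some overvoltage and some undervoltage are shared between the inverters in different proportions. Correcting one after the other increases the opposite injections. A reconfiguration that separates the inverters then turns these injections into a new violation, which drives the next round.

The same construction explains why Definition~\ref{def:stab} asks for a flat common operating point.

\begin{corollary}\label{cor:compat}
For every curve $f$ and every $\eta>0$, there is a finite family of radial modes with $\|\venv\|_\infty\le\eta$ on which the policy that uses $f$ at every bus is not stable.
\end{corollary}

For small $\eta$, the setting $\bq=0$ is safe in all these modes. So exact convergence cannot be guaranteed from a common safe setting alone. Theorem~\ref{thm:perf} gives a quantitative guarantee that does hold without compatibility.

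\subsection{How Much May the Curves Differ?}

Theorem~\ref{thm:main} ranges over all networks. A bound on their conditioning leaves some freedom to shape the curves separately.

\begin{theorem}\label{thm:tol}
Let $\phi$ be a curve with slopes in $[\mu,\beta]$, and consider policies such that, for some gains $k_i>0$,
\begin{equation}\label{eq:tube}
|f_i(s)-k_i\phi(s)|\le\epsilon\,k_i|\phi(s)|\quad\text{for all } i,s .
\end{equation}
(i) If $\epsilon<1/(1+\sqrt{2\kappa\beta/\mu})$, every such policy is stable on every compatible finite family of modes, radial or meshed, whose matrices $X$ have spectral condition number at most $\kappa$.

(ii) Let $\phi=d$ with deadband $[-1,1]$, and let $m\ge2$ be an integer. Some monotone policy satisfying \eqref{eq:tube} with $\epsilon=1/m$ is not stable on some compatible finite family of radial modes with condition numbers at most $\kappa=32m^2$.
\end{theorem}

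In the setting of (ii), part (i) guarantees stability for $\epsilon<1/(8m+1)$. The two thresholds therefore differ by a factor less than nine.

\subsection{Algorithm Design}

Theorem~\ref{thm:main} leads to the parameterization
\begin{equation}\label{eq:shared}
u_i=-k_i\,\phi_\theta(v_i),
\end{equation}
where $\phi_\theta$ is one monotone network with a deadband. The stacked ReLU network of \cite{cuifreq,shi} can be used, with the slope of each linear piece outside the deadband kept in $[\mu,\beta]$. Control remains local, and only the parameter $\theta$ has to be distributed.

The next theorem allows any learning rule for $\theta$. It requires that an update take effect at all buses simultaneously, and that the gains stay fixed over the period considered.

\begin{theorem}\label{thm:perf}
Let $\mathcal C\subseteq\mathcal N$ be the buses with inverters. Let $\dot q_i=-k_i\phi_t(v_i)$ on $\mathcal C$ and $q_i\equiv0$ elsewhere, where every $\phi_t$ has deadband $[\underline v,\bar v]$ and slopes in $[\mu,\beta]$. Let $\phi_t$, $\venv$ and the network, radial or meshed, vary piecewise continuously in time, with $X_{ii}(t)\le\bar x$ for all $i$. Let $\bq^\star(t)$ be any absolutely continuous reference supported on $\mathcal C$, and put $\bv^\star=X\bq^\star+\venv$. Then for every $T$,
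\begin{equation}\label{eq:perf}
\int_0^T\max_{i\in\mathcal N}d(v_i)^2\,dt\le\frac{\bar x}{\mu}\Big(\sqrt{B_T}+\int_0^T\Knorm{\dot\bq^\star}\,dt\Big)^2,
\end{equation}
where the norm sums over $\mathcal C$ and
\[
B_T=\Knorm{\bq(0)-\bq^\star(0)}^2+\beta\int_0^T\bv^{\star\top}L\bv^\star\,dt .
\]
\end{theorem}

For radial networks, $\bar x$ is a bound on the path reactance from the substation to a bus. For a compatible family with $\mathcal C=\mathcal N$, the right side of \eqref{eq:perf} can be taken to be $\frac{\bar x}{\mu}\Knorm{\bq(0)-\bq^\star}^2$. This does not depend on $T$, the number of topologies, or the number of switches.

For radial networks with constant loads, $\mathcal C=\mathcal N$ and unequal line ratios, choose any $\rho$ and take $\bq^\star=-\rho\mathbf p-\mathbf q^e$. Then
\[
\bv^{\star\top}L\bv^\star=\sum_{(i,j)\in\mathcal E}\frac{(r_{ij}-\rho x_{ij})^2P_{ij}^2}{x_{ij}},
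\]
where $r_{ij}$ and $P_{ij}$ are the line resistances and active flows. The bound on the long-run mean square violation is thus quadratic in the spread of the ratios.

A sampled controller with capacity limits has a similar guarantee.

\begin{corollary}\label{cor:sampled}
Let $\mathcal C=\mathcal N$, and let $\phi_t$ and $X(t)$, $t=0,1,\dots$, obey the deadband, slope and reactance conditions of Theorem~\ref{thm:perf}. Suppose that $\bv(t)=X(t)(\bq(t)-\bq^\star)$ for a fixed $\bq^\star$ in a box $[\underline{\bq},\bar{\bq}]$, and that $\bq(t+1)$ is $\bq(t)-hK\phi_t(\bv(t))$ clipped to this box. If $0<h\beta\lambda_{\max}(KX(t))\le1$ for all $t$, then for every $\eta>0$ the number of steps at which some bus has a violation of at least $\eta$ is at most
\[
\frac{\bar x\,\Knorm{\bq(0)-\bq^\star}^2}{h\mu\eta^2}.
\]
\end{corollary}

\section{Case Study}

The construction for Theorem~\ref{thm:slow} must handle arbitrarily similar curves, so it uses many buses and lines. For moderately different curves, a very small feeder is enough. All numbers below are computed in closed form.

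\textbf{Setup.} There are three buses, $\venv=0$, and all deadbands are $[-1,1]$. Bus~1 has slope $1$ above the deadband and slope $2$ below it. Buses~2 and~3 have slope $2$ above and slope $1$ below. These are monotone stacked ReLU curves.

Bus~1 is joined to the substation by a line of reactance $1$. Each of buses~2 and~3 has a transfer switch. It is fed either from bus~1 through a short line of reactance $y$, or from the substation through a line of reactance $1/3$. The operator cycles through the three configurations in Table~\ref{tab:case}.

\begin{table}[ht]
\centering
\caption{One cycle from $\bq=(4.3,-3,-3.3)$, in the limit of short lines and complete settling.}
\label{tab:case}
\begin{tabular}{cccc}
\toprule
Config. & Fed from bus 1 & $v_1$ on entry & $\bq$ after settling\\
\midrule
I & $2,3$ & $-2$ & $(4.8,\,-2.75,\,-3.05)$\\
II & $2$ & $2.05$ & $(4.45,\,-3.45,\,-3)$\\
III & $3$ & $1.45$ & $(4.3,\,-3,\,-3.3)$\\
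\bottomrule
\end{tabular}
\end{table}

\textbf{Results.} For $y=0$, bus~1 and the buses fed from it have the same voltage, and they divide each correction in proportion to their slopes. The proportions are $2:1:1$ in configuration~I and $1:2$ in configurations~II and~III. A bus fed from the substation with $q_i<-3$ settles at $q_i=-3$. These rules give the table. The cycle returns to its starting point, and it persists for short lines and finite dwell times.

\begin{proposition}\label{prop:case}
For every $\eta>0$ there are $y_0,\tau_0>0$ and a neighborhood $U$ of $(4.3,-3,-3.3)$ with the following property. If $0<y\le y_0$, $\bq(0)\in U$, and the cycle I, II, III is repeated with dwell times of at least $\tau_0$, then at the start of every visit $v_1$ is within $\eta$ of its value in Table~\ref{tab:case}.
\end{proposition}

The voltage thus reaches about twice its limit, in both directions, in every cycle. If all three buses use either one of the two curves, Theorem~\ref{thm:main} shows that the violations tend to zero under every schedule.

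\section{Conclusion}

For local deadband policies on linearized networks with a common flat operating point, stability under all reconfigurations is equivalent to sharing one monotone curve up to gains. Separately shaped monotone curves can fail even when switching is arbitrarily slow. The necessity results are worst-case statements over networks, and a particular feeder may tolerate more. We have not treated AC or unbalanced power flow, or policies that also read their own injection or keep further memory. It also remains to determine how much transient performance is lost by sharing the curve.

\section*{Appendix-A: Proofs of the Stability Results}

For a line $(i,j)$ write $\Delta a=a_i-a_j$. Write $\bphi=\phi(\bv)$, with entries $\phi_i=\phi(v_i)$. By \eqref{eq:L}, the quantity in \eqref{eq:D} is $D(\bv)=\bv^\top L\bphi$.

\begin{lemma}\label{lem:D}
Let $\phi$ be a monotone curve. On any network, $D(\bv)\ge0$, with equality only if every $v_i$ is in the deadband. If $\phi$ has slopes in $[\mu,\beta]$, then for all $i$,
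\begin{equation}\label{eq:Dbounds}
\bphi^\top L\bphi\le\beta D(\bv),\qquad \mu\,d(v_i)^2\le X_{ii}D(\bv).
\end{equation}
\end{lemma}

\begin{proof}
Each term $\Delta v\,\Delta\phi/x_{ij}$ is nonnegative, and it vanishes only if $\Delta\phi=0$. The network is connected and $\phi_0=0$, so $D(\bv)=0$ forces $\bphi=0$.

The first bound follows from $|\Delta\phi|\le\beta|\Delta v|$. For the second, put $\mathbf d=d(\bv)$. We have $|\Delta v|\ge|\Delta d|$ and $|\Delta\phi|\ge\mu|\Delta d|$, so $D(\bv)\ge\mu\,\mathbf d^\top L\mathbf d$. The Cauchy--Schwarz inequality gives $d_i^2\le X_{ii}\,\mathbf d^\top L\mathbf d$.
\end{proof}

\begin{lemma}\label{lem:conv}
Consider a compatible finite family, a monotone curve $\phi$, and a policy whose curves all have the deadband of $\phi$. If the function \eqref{eq:V} satisfies $\dot V\le-cD(\bv)$ in every mode, for some $c>0$, then the policy is stable on the family.
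\end{lemma}

\begin{proof}
The hypothesis shows that $\bq$ is bounded and that $\int_0^\infty D\,dt<\infty$. Hence $\bv$ is bounded, and $\|\dot\bv\|\le C$ between switches for some $C>0$. Let $\tau>0$ be a lower bound on the dwell times.

Suppose that $\dist(\bv(t_l),S_v)\ge2\eta>0$ along a sequence $t_l\to\infty$. Each $t_l$ lies in an interval of length $\min(\tau/2,\eta/C)$ on which the mode is constant. On this interval $\dist(\bv,S_v)\ge\eta$. By Lemma~\ref{lem:D}, compactness, and finiteness of the family, $D$ has a common positive lower bound on these intervals. This contradicts $\int_0^\infty D\,dt<\infty$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
With $f_i=k_i\phi$ we have $\dot V=-(\bq-\bq^\star)^\top\bphi=-D(\bv)$ in every mode, radial or meshed. Apply Lemma~\ref{lem:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}(i)]
Since $\epsilon<1$, every $f_i$ has the deadband of $\phi$. By \eqref{eq:tube},
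\begin{align*}
\dot V&\le-D+\epsilon\sum_i|(L\bv)_i|\,|\phi_i|\\
&\le-D+\epsilon\sum_{(i,j)\in\mathcal E}\frac{|\Delta v|\,(|\phi_i|+|\phi_j|)}{x_{ij}} .
\end{align*}
On lines with $\phi_i\phi_j\le0$ we have $|\phi_i|+|\phi_j|=|\Delta\phi|$. These lines contribute at most $D$ to the last sum. On every other line, both voltages lie beyond the same end of the deadband, so $(\Delta v)^2\le\Delta v\,\Delta\phi/\mu$. By Cauchy--Schwarz, those lines contribute at most
\[
\sqrt{D/\mu}\ \Big(2\sum_iL_{ii}\phi_i^2\Big)^{1/2}.
\]
Moreover, by \eqref{eq:Dbounds},
\[
\sum_iL_{ii}\phi_i^2\le\lambda_{\max}(L)\|\bphi\|^2\le\kappa\,\bphi^\top L\bphi\le\kappa\beta D .
\]
Therefore $\dot V\le-\big[1-\epsilon(1+\sqrt{2\kappa\beta/\mu})\big]D$, and Lemma~\ref{lem:conv} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perf}]
Let $\bz=\bq-\bq^\star$, $r=\Knorm{\bz}$ and $b=\Knorm{\dot\bq^\star}$. The vector $\bz$ vanishes outside $\mathcal C$ and equals $L(\bv-\bv^\star)$. So, almost everywhere,
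\[
\frac{d}{dt}r^2\le-2\bz^\top\bphi+2rb=-2D+2\bv^{\star\top}L\bphi+2rb .
\]
By \eqref{eq:Dbounds},
\[
2\bv^{\star\top}L\bphi\le\beta\,\bv^{\star\top}L\bv^\star+\frac{\bphi^\top L\bphi}{\beta}\le\beta\,\bv^{\star\top}L\bv^\star+D .
\]
Fix $\delta>0$. Integrating gives, for $t\le T$,
\[
r(t)^2+\int_0^tD\le H(t):=\delta+B_T+2\int_0^trb .
\]
Then $r\le\sqrt H$, so $\frac{d}{dt}\sqrt H\le b$. Consequently
\[
\int_0^TD\le H(T)\le\Big(\sqrt{\delta+B_T}+\int_0^Tb\Big)^2 .
\]
Let $\delta\to0$ and apply the second bound in \eqref{eq:Dbounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampled}]
Clipping moves no coordinate away from $\bq^\star$. With $r(t)=\Knorm{\bq(t)-\bq^\star}$, this gives
\[
r(t+1)^2\le r(t)^2-2hD+h^2\bphi^\top K\bphi .
\]
Since $K\preceq\lambda_{\max}(KX)L$, the last term is at most $hD$ by \eqref{eq:Dbounds} and the condition on $h$. Hence $h\sum_tD\le r(0)^2$. Every step with a violation of at least $\eta$ has $D\ge\mu\eta^2/\bar x$.
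\end{proof}

\section*{Appendix-B: Proofs of the Instability Results}

Unless stated otherwise, $\venv=0$ in this appendix. Every family of networks is then compatible, with $\bq^\star=0$.

\subsection*{Settling Maps}

A \emph{clustered network} is built from a partition of the buses into clusters. One bus of each cluster, its hub, is joined to the substation by a \emph{trunk}. The other buses of the cluster are joined to the hub by lines of reactance $y$. For $y>0$ this is a radial network, and its clusters evolve independently. In a cluster $A$ with trunk reactance $x$, the hub voltage is $s=x\sum_{i\in A}q_i$, and every other bus has $v_i=s+yq_i$.

These equations also make sense for $y=0$. The function $F=\sum_{i\in A}f_i$ is a curve, whose deadband $[\underline a,\bar a]$ is the intersection of the deadbands in $A$. Let $\pi(s)$ be the point of $[\underline a,\bar a]$ nearest to $s$. For $y=0$ we have $\dot s=-xF(s)$ and $\dot q_i=-f_i(s)$. Starting from $\bq$, the hub voltage tends monotonically to $\pi(s)$, and the $i$th injection tends to
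\begin{equation}\label{eq:Pi}
\Pi_i(\bq)=q_i-\frac1x\int_{\pi(s)}^{s}\frac{f_i(\xi)}{F(\xi)}\,d\xi .
\end{equation}
Applying \eqref{eq:Pi} in each cluster defines the \emph{settling map} $\Pi$ of the network. It is continuous, since the integrand lies in $[0,1]$. The next lemma shows that $\Pi$ approximates the true dynamics uniformly over all long dwell times.

\begin{lemma}\label{lem:settle}
Fix the clusters and trunks, a compact set $Q$, and $\eta>0$. There are $y_0,\tau_0>0$ such that $\|\bq(t)-\Pi(\bq(0))\|_1\le\eta$ whenever $0\le y\le y_0$, $t\ge\tau_0$ and $\bq(0)\in Q$.
\end{lemma}

\begin{proof}
It suffices to treat one cluster. Choose $\delta>0$ with $2\delta<\min(\bar a,-\underline a)$ and $3\delta/x\le\eta$.

For $y=0$ all injections move in the same direction, so
\[
\|\bq(t)-\Pi(\bq(0))\|_1=\dist(s(t),[\underline a,\bar a])/x .
\]
This tends to zero uniformly on $Q$, because solutions of the scalar equation for $s$ are ordered. Choose $\tau_0$ so that it is at most $\delta/(2x)$ at time $\tau_0$. By continuous dependence on $y$ over $[0,\tau_0]$, there is $y_0>0$ such that
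\[
\|\bq(\tau_0)-\Pi(\bq(0))\|_1\le\delta/x
\]
for all $y\le y_0$ and $\bq(0)\in Q$. In particular, $s(\tau_0)\in[\underline a-\delta,\bar a+\delta]$.

Let $Q'$ be the closed $\ell_1$-neighborhood of $\Pi(Q)$ of radius $4\delta/x$. Reduce $y_0$ so that $|v_i-s|\le\delta$ on $Q'$. Consider times $t\ge\tau_0$ up to the first exit from $Q'$. Suppose $s(\tau_0)\ge0$; the other case is symmetric.

If $s\in[\underline a+\delta,\bar a-\delta]$, every voltage is in its deadband and the state is an equilibrium. If $s>\bar a-\delta$, every voltage is positive and every $q_i$ is nonincreasing. Hence all $q_i$ are nonincreasing from time $\tau_0$ on, and $s$ never falls below $\min(s(\tau_0),\bar a-\delta)$. It follows that
\[
\|\bq(t)-\bq(\tau_0)\|_1=\frac{s(\tau_0)-s(t)}{x}\le\frac{2\delta}{x}.
\]
The state therefore stays within $3\delta/x$ of $\Pi(\bq(0))$. It never leaves $Q'$, and the bound holds for all $t\ge\tau_0$.
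\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\Pi^1,\dots,\Pi^l$ be the settling maps of clustered networks. Put $G_k=\Pi^k\circ\dots\circ\Pi^1$, with $G_0$ the identity. Suppose that $G_l(\bq^0)=\bq^0$, and that $G_l$ is a contraction near $\bq^0$ in some norm. For every $\eta>0$ there are $y_0,\tau_0>0$ and a neighborhood $U$ of $\bq^0$ with the following property. If $y\le y_0$, $\bq(0)\in U$, and the networks are visited cyclically with dwell times of at least $\tau_0$, then every visit to network $k$ starts within $\eta$ of $G_{k-1}(\bq^0)$.
\end{lemma}

\begin{proof}
Take a closed ball $U$ around $\bq^0$ in the given norm. Choose it so small that $G_l(U)$ lies in the interior of $U$, and that each $G_k(U)$ lies within $\eta/2$ of $G_k(\bq^0)$. Choose a positive $\delta\le\min(1,\eta/2)$ smaller than the distance from $G_l(U)$ to the complement of $U$.

Let $Q$ be a compact set containing the unit neighborhood of every $G_k(U)$. The settling maps are uniformly continuous on $Q$. By Lemma~\ref{lem:settle} and induction on $k$, we can choose $y_0$ and $\tau_0$ so that the true state after $k\le l$ visits is within $\delta$ of $G_k(\bq(0))$. This holds uniformly over $\bq(0)\in U$, $y\le y_0$ and dwell times of at least $\tau_0$. The claim follows for the first cycle. That cycle ends in $U$, so the argument repeats.
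\end{proof}

Suppose $\bq^0$ has no zero entry. We say that $\bq$ \emph{exceeds} $\bq^0$ if $q_i/q_i^0>1$ for all $i$. This is an open condition on $\bq$. The \emph{reset network} $\mathsf R(\bq^0)$ joins every bus directly to the substation, with reactance $\bar v_i/q_i^0$ if $q_i^0>0$ and $\underline v_i/q_i^0$ if $q_i^0<0$. It is a clustered network whose clusters are single buses, and at $\bq^0$ every voltage is at an end of its deadband. By \eqref{eq:Pi}, its settling map sends every vector that exceeds $\bq^0$ to $\bq^0$.

\subsection*{Curves That Are Not Proportional}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{Step 1: two violations that are shared differently.}
Let $[\underline a,\bar a]$ be the intersection of the two deadbands. For $s$ outside this interval, let $W(s)$ be the mean of $f/(f+\tilde f)$ between $\pi(s)$ and $s$.

Suppose that $W(s^+)=W(s^-)$ for all $s^+>\bar a$ and $s^-<\underline a$. Then $W$ is constant. Differentiating $(s-\pi(s))W(s)$ shows that $f/(f+\tilde f)$ equals the same constant. That constant lies in $(0,1)$, since both curves are positive for large $s$. The curves would then be proportional. Exchanging their names replaces $W$ by $1-W$, so we may fix $s^+>\bar a$ and $s^-<\underline a$ with $W(s^+)<W(s^-)$.

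Choose $m\ge2$ with $\frac{m}{m-1}W(s^+)<W(s^-)$. Let $w^+$ be the mean of $mf/(mf+(m-1)\tilde f)$ over $(\bar a,s^+]$, and let $w^-=W(s^-)$. Then $w^+\le\frac m{m-1}W(s^+)$, and so
\[
\gamma:=w^--w^+\in(0,1].
\]
Buses $1,\dots,m$ use $\tilde f$, and buses $m+1,\dots,2m$ use $f$.

\emph{Step 2: the initial state.}
Define
\begin{gather*}
x^+=s^+-\bar a,\qquad x^-=\underline a-s^-,\\
b=\frac{1-w^-}{m},\qquad \delta=\frac{b+\gamma/2}{m-1}.
\end{gather*}
For $1\le j\le m$, set
\[
q_j^0=\frac{s^-}{x^-}-\frac{\bar a}{x^+}+(j-1)\delta .
\]
These entries are negative, because $s^-/x^-<-1$ and $(m-1)\delta\le1$. Give the other $m$ buses a common value, chosen so that $\sum_{i\ne1}q_i^0=s^+/x^+$. This value is positive.

\emph{Step 3: one turn of the ratchet.}
Network $\mathsf A$ has one cluster containing all buses except bus~1, with trunk reactance $x^+$. Bus~1 is alone, with a trunk short enough that its voltage at $\bq^0$ is inside its deadband. Network $\mathsf B$ has a single cluster, with trunk reactance $x^-$.

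Apply the settling map of $\mathsf A$ to $\bq^0$. The large cluster starts at voltage $s^+$. By \eqref{eq:Pi}, each bus using $f$ decreases by $w^+/m$, and each of the buses $2,\dots,m$ decreases by $(1-w^+)/(m-1)$. The total of this cluster becomes $\bar a/x^+$. Bus~1 does not move, so the total over all buses becomes $s^-/x^-$.

Next apply the settling map of $\mathsf B$. Its cluster starts at voltage $s^-$. Each bus using $f$ increases by $w^-/m$, and each bus using $\tilde f$ increases by $b$. Since $1-w^+=mb+\gamma$, the resulting state $\bq'$ is
\begin{align*}
q_1'&=q_1^0+b,\\
q_j'&=q_j^0-\frac{b+\gamma}{m-1}, && 2\le j\le m,\\
q_i'&=q_i^0+\frac{\gamma}{m}, && i>m .
\end{align*}
By the choice of $\delta$,
\[
q_1'<q_m^0<0,\qquad q_j'<q_{j-1}^0<0,\qquad q_i'>q_i^0>0 .
\]
Let $\sigma$ be the cyclic shift of the first $m$ coordinates given by $(\sigma\bq)_1=q_m$ and $(\sigma\bq)_j=q_{j-1}$. The three inequalities say that $\bq'$ exceeds $\sigma\bq^0$. Hence it exceeds $\lambda\sigma\bq^0$ for some $\lambda>1$. The settling maps of $\mathsf A$, $\mathsf B$ and $\mathsf R(\lambda\sigma\bq^0)$, applied in this order, therefore send $\bq^0$ to $\lambda\sigma\bq^0$.

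\emph{Step 4: closing the cycle.}
Buses $1,\dots,m$ have the same curve, so they may be relabeled by $\sigma$. Also, by \eqref{eq:Pi}, multiplying $\bq$ by $\lambda$ and dividing all trunk reactances by $\lambda$ multiplies the settled state by $\lambda$. Relabeled and rescaled copies of the three networks thus send $\lambda^k\sigma^k\bq^0$ to $\lambda^{k+1}\sigma^{k+1}\bq^0$, for every $k\ge0$.

Concatenate $l$ such triples, where $l$ is a positive multiple of $m$. They send $\bq^0$ to $\lambda^l\bq^0$. Finish the cycle with $\mathsf R(\bq^0)$. On entering this last network, bus $2m$ has voltage $\lambda^l\bar v_{2m}$. Choose $l$ so that $(\lambda^l-1)\bar v_{2m}>M$.

All the settling maps are continuous, and the last one is constantly equal to $\bq^0$ near $\lambda^l\bq^0$. Their composition is therefore constantly equal to $\bq^0$ near $\bq^0$. Apply Lemma~\ref{lem:cycle} with $\eta$ small enough to keep the violation above $M$, and fix $y=y_0$. This proves the theorem.
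\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compat}]
Reduce $\eta$ so that $\pm\eta$ lie in the interior of the deadband of $f$. Then $f(\cdot+\eta)$ and $f(\cdot-\eta)$ are curves. They have different deadbands, so they are not proportional, and Theorem~\ref{thm:slow} applies to them. A bus with curve $f(\cdot\pm\eta)$ and $v_i^{env}=0$ has the same dynamics and the same violation as a bus with curve $f$ and $v_i^{env}=\pm\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:case}]
The three configurations are clustered networks. Table~\ref{tab:case} shows that the composition $G$ of their settling maps fixes $(4.3,-3,-3.3)$. Along this orbit every cluster starts strictly outside its deadband, so $G$ is affine near the fixed point.

After configuration~III we have $q_2=-3$ and $q_1+q_3=1$. The range of the linear part of $G$ thus lies on the line spanned by $(1,0,-1)$. The three configurations map a perturbation $(t,0,-t)$ successively to
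\[
(t,0,-t),\qquad \tfrac23(t,-t,0),\qquad \tfrac49(t,0,-t).
\]
So the eigenvalues of the linear part are $0$, $0$ and $4/9$, and $G$ is a local contraction in a suitable norm. Lemma~\ref{lem:cycle} gives the result.
\end{proof}

\subsection*{Necessity of Monotonicity and Sharpness of the Tolerance}

The last two constructions use short visits, followed by one long visit to a reset network.

\begin{lemma}\label{lem:drift}
Let $X_1,\dots,X_l$ be the matrices of radial networks, and let $\alpha_1,\dots,\alpha_l>0$. Suppose that the drift
\[
\omega_i=-\sum_{k=1}^l\alpha_kf_i\big((X_k\bq^0)_i\big)
\]
satisfies $\omega_iq_i^0>0$ for all $i$. Then the policy is not stable on the family formed by these networks and $\mathsf R(\bq^0)$.
\end{lemma}

\begin{proof}
Visit network $k$ for time $\alpha_kh$, for $k=1,\dots,l$. The resulting flow map $\Psi_h$ is continuous, and $\Psi_h(\bq^0)=\bq^0+h\boldsymbol\omega+o(h)$. Fix $h>0$ so that $\Psi_h(\bq^0)$ exceeds $\bq^0$. Choose a closed ball $U$ around $\bq^0$ such that every point of the compact set $\Psi_h(U)$ exceeds $\bq^0$.

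In $\mathsf R(\bq^0)$, the violation has a positive lower bound on $\Psi_h(U)$. The dynamics in this network consist of independent scalar equations, whose solutions converge to $\bq^0$ uniformly from $\Psi_h(U)$. A visit of sufficiently long fixed duration therefore returns the state to $U$. Repeating the schedule gives a violation bounded away from zero in every period.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
If $\mathcal F$ is stabilizing, all its curves are proportional by Theorem~\ref{thm:slow}. It remains to exclude a curve $f\in\mathcal F$ with $f(s_1)>f(s_2)$ for some $s_1<s_2$. By the signs of $f$, both points lie beyond the same end of the deadband. Using the reflection $\bq\mapsto-\bq$, $f(s)\mapsto-f(-s)$ if necessary, we may assume $\bar v<s_1<s_2$.

Fix $s_3<\underline v$. Choose $m\ge2$ and $\alpha>0$ with
\begin{equation}\label{eq:alpha}
f(s_2)<\alpha|f(s_3)|<(1-1/m)f(s_1).
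\end{equation}
Take $m+1$ buses, all using $f$. Let $q_i^0=-1$ for $i\le m$ and $q_{m+1}^0=m-\frac12$.

For each $j\le m$, build a network $\mathsf A_j$ as follows. Join bus $j$ to the substation with reactance $y$. Choose a hub in $\{1,\dots,m\}\setminus\{j\}$ and join it to the substation with reactance $2s_1$. Join bus $m+1$ to the hub with reactance $(s_2-s_1)/(m-\frac12)$, and join all remaining buses to the hub with reactance $y$. At $\bq^0$, the hub and the buses attached to it have total injection $\frac12$. As $y\to0$, the voltages tend to $0$ at bus $j$, to $s_2$ at bus $m+1$, and to $s_1$ elsewhere.

Let $\mathsf B$ be a single cluster with trunk reactance $2|s_3|$. Its total injection is $-\frac12$, so all its voltages tend to $s_3$.

Give each $\mathsf A_j$ weight $1/m$ and give $\mathsf B$ weight $\alpha$. As $y\to0$, the drift tends to $\alpha|f(s_3)|-f(s_2)$ at bus $m+1$, and to $\alpha|f(s_3)|-(1-1/m)f(s_1)$ at every other bus. By \eqref{eq:alpha}, it has the signs of $\bq^0$ for small $y>0$. Lemma~\ref{lem:drift} shows that $\mathcal F$ is not stabilizing.
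\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}(ii)]
Let $\epsilon=1/m$, and take two groups $\mathcal P$ and $\mathcal M$ of $m$ buses each. The curves in $\mathcal P$ have slope $1-\epsilon$ above $[-1,1]$ and slope $1+\epsilon$ below it. In $\mathcal M$ the two slopes are exchanged. Then \eqref{eq:tube} holds with $k_i=1$. Let $q_i^0=-1$ on $\mathcal M$. Let $q_i^0=1$ on $\mathcal P$, except at one bus, where $q_i^0=\frac12$.

Network $\mathsf B$ is a path through all buses. Its far end is the exceptional bus, and the two groups alternate along it. The line at the substation has reactance $4$, and all other lines have reactance $2/m$. The downstream totals alternate between $\frac12$ and $-\frac12$, and the total at the substation is $-\frac12$. So the voltage at $\bq^0$ is $-2$ on $\mathcal M$ and $-2+\epsilon$ on $\mathcal P$.

For $j\in\mathcal M$, network $\mathsf A_j$ joins bus $j$ to the substation with reactance $\frac12$, and arranges the other buses in a path of the same kind. That path has total $\frac12$. The voltage is $2$ on $\mathcal P$, $2-\epsilon$ on $\mathcal M\setminus\{j\}$, and $-\frac12$ at bus $j$.

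Give each $\mathsf A_j$ weight $1/m$ and give $\mathsf B$ weight $\alpha$. The drift is
\[
\omega_i=
\begin{cases}
(1-\epsilon)\,[\alpha(1+\epsilon)-1], & i\in\mathcal P,\\
(1-\epsilon)\,[\alpha-(1-\epsilon^2)], & i\in\mathcal M .
\end{cases}
\]
Since $\epsilon\le\frac12$, we have $(1+\epsilon)(1-\epsilon^2)>1$. We can therefore choose $\alpha$ with $1/(1+\epsilon)<\alpha<1-\epsilon^2$, and Lemma~\ref{lem:drift} applies.

It remains to bound the condition numbers. In $\mathsf B$ and in each $\mathsf A_j$ we have $X_{ii}\le8$ and $L_{ii}\le m$. Thus $\lambda_{\max}(X)\le\operatorname{tr}X\le16m$, and $\lambda_{\max}(L)\le2m$ by diagonal dominance. Their condition numbers are at most $32m^2$. The reset network has a diagonal matrix $X$ with entries $1$ and $2$, so it obeys the same bound.
\end{proof}

\end{document}
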